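# A Short Proof of the Oracle Attack Bound for Cooperative Multi-agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent multi-armed bandits (CMA2B), agents pool their observations, so corrupting a few agents can mislead many. The main theorem of Zuo et al. (2023) states that, for agents with distinct arm sets, their Oracle Attack causes linear regret at logarithmic cost. We give a short analysis based on one pigeonhole observation: in any $K+1$ consecutive rounds, an agent pulls one of the $K$ arms twice. The original statement does not fix the burn-in time or the attack value, and we show that it is false if either is taken as small as possible. With a sufficiently long burn-in, we prove both original bounds, with unchanged constants, on every instance. One may either keep the original target agents and use a larger attack value, or keep the smallest attack value and change one line of the target selection.

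## 1 Introduction

In CMA2B, $M$ agents play a $K$-armed stochastic bandit for $T$ rounds and share their rewards. Zuo et al. [1] ask how much harm an attacker can do by altering the rewards of a few *target agents*. Their main result [1, Theorem 3] concerns heterogeneous agents, each holding its own subset of arms and running CO-UCB [2]. It states that their Oracle Attack (OA) keeps a group of agents away from their best arms at cost $O(K\log T)$.

The difficulty is *dilution*: non-target agents also pull the attacked arms, and their honest samples undo the corruption. The proof in [1] tries to show that dilution eventually stops. It uses optimism of the indices, a bound on suboptimal pulls, a three-part burn-in estimate, an ordering of the agents, and two lemmas from the homogeneous setting. We instead bound how far dilution can go, which requires none of these steps.

**Our Contributions.**

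- In Section 3.2, we show that the strictest readings of [1, Theorem 3] cannot be proved. The burn-in time must depend on $M$. Moreover, the smallest attack value combined with the original targets can violate the cost bound at arbitrarily large horizons.
- In Section 3.3, we prove the original regret and cost bounds for a sufficiently large burn-in time, under either of the two choices described in the abstract (Theorem 1).
- The same argument covers the smallest attack value with the original targets. It gives logarithmic cost with a corrected leading coefficient (Theorem 2).

All proofs are in the appendix.

**Related Work.** OA extends the single-agent attack of Jun et al. [3]. Our cost accounting in Eq. (2), and Step 1 in the proof of Theorem 2, adapt their argument. Enlarging the attack margin to save cost appears in [3] and in the work of S. Zuo [4]. Targeting an agent with a weak alternative arm is the idea of [1].

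Our sample-path approach follows analyses of unattacked index policies. Cowan and Katehakis [5] obtain leading terms from convergence of sample means, and remainders from the law of the iterated logarithm. Fan and Glynn [6] compare indices at pulls of the optimal arm. We are not aware of another proof or a correction of [1, Theorem 3].

## 2 Preliminaries

**Heterogeneous settings.** Each arm $j\in\{1,\dots,K\}$ gives i.i.d. $\sigma^2$-sub-Gaussian rewards, where $\sigma>0$. The means satisfy $b\ge\mu(1)>\dots>\mu(K)\ge0$, with $b$ known. Write $\Delta(j,j')=\mu(j)-\mu(j')$ and $\Delta_{\min}=\min_j\Delta(j,j+1)$.

Agent $m$ holds the arm set $\mathcal K^{(m)}$, and every arm is held by some agent. Let $M_*(k)$ count the agents whose best arm is $k$. The regret $R(T)$ sums, over agents and rounds, the gap between the agent's best mean and the mean of the arm it pulls.

**Threat model.** The attacker sees all rewards and may alter those of the target agents. Its cost $C(T)$ is the total absolute alteration.

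After round $t$, let $n_t(j)$ be the total number of pulls of arm $j$, let $\bar\mu_t(j)$ be its pre-attack sample mean, and let $\Gamma_t(j)$ be the total amount subtracted from its rewards. The agents see the mean
$$\hat\mu_t(j)=\bar\mu_t(j)-\Gamma_t(j)/n_t(j).$$

**CO-UCB.** Put
$$L_t=\frac{\alpha}{2}\log t,\qquad r_t(j)=\sqrt{L_t/n_t(j)},\qquad U_t(j)=\hat\mu_t(j)+r_t(j),$$
with $U_t(j)=\infty$ for an unsampled arm. In round $t+1$, each agent pulls an arm of its own set that maximizes $U_t$, with ties broken arbitrarily.

This is the index used in the proofs of [1]. That paper also mentions truncating indices to $[0,b]$. Truncation only creates ties, and breaking them by the untruncated index gives the algorithm above.

**Good event.** Hoeffding's maximal inequality states that the partial sums $S_n$ of independent centered $\sigma^2$-sub-Gaussian variables satisfy
$$\Pr\Big(\max_{n\le N}|S_n|\ge x\Big)\le2e^{-x^2/(2N\sigma^2)}.$$
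Fix $\delta\in(0,1)$. Following the standard peeling argument (see [7]), apply the inequality to every arm and every $i\ge1$, with $N=2^i$ and $x^2=2^{i+1}\sigma^2\log(4Ki^2/\delta)$. The failure probabilities sum to $\delta\pi^2/12<\delta$.

Hence there is an event $E$, of probability at least $1-\delta$, on which the average of the first $n$ pre-attack rewards of each arm is within $O\big(\sqrt{\log\log(n+2)/n}\big)$ of its mean, for all $n$. All asymptotic statements below hold on $E$. Their constants and rates are deterministic and depend only on the instance and the algorithm parameters.

## 3 Attacks in Heterogeneous Settings

### 3.1 Oracle Attack Strategy

**Agents Selection.** The Affected Agents Selection routine (AAS) of [1] greedily builds a set $\mathcal K_0$ of arms, each of which is some agent's best arm. Call these arms *marked* and the others *clean*. AAS marks an arm only if every agent whose best arm is then marked still holds a clean arm. Every other agent has a clean best arm, so:

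**(P1)** Every agent holds a clean arm.

Let $\phi(m)$ be the largest mean of a clean arm held by $m$. For each marked $k$, the Target Agents Selection routine (TAS) chooses a target $g(k)$ minimizing $\phi$ among the agents whose best arm is $k$. In particular:

**(P2)** Each marked arm $k$ is held by a target $g(k)$ with $\phi(g(k))<\mu(k)$.

Our general analysis uses only these two properties.

**Attack Strategy.** For a margin $\lambda>0$, define
$$\theta_t=\min_{j\notin\mathcal K_0}\big\{\hat\mu_{t-1}(j)-2\beta(n_{t-1}(j))\big\}-\lambda,\qquad \beta(n)=\sqrt{\frac1{2n}\log\frac{\pi^2Kn^2}{3\delta}}.\tag{1}$$
We set $\theta_t=\infty$ until every clean arm has a sample, since the formula is undefined before then.

An *attack round* of a marked arm $k$ is a round $t$ in which some target pulls $k$. In such a round, the attacker subtracts from one such target's reward the least nonnegative amount that makes $\hat\mu_t(k)\le\theta_t$. Therefore
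$$\Gamma_t(k)=\max\Big\{0,\ \max_{s\le t\text{ an attack round of }k}n_s(k)\big(\bar\mu_s(k)-\theta_s\big)\Big\},\tag{2}$$
and $C(T)=\sum_{k\in\mathcal K_0}\Gamma_T(k)$.

OA [1, Algorithm 3] has a parameter $\Delta_0>0$ and asks for an attack value that achieves $\hat\mu_t(k)\le\theta_t$ with margin $\Delta_0$. Every $\lambda\ge\Delta_0$ meets this requirement. The choice $\lambda=\Delta_0$ gives the smallest attack value, which is the one used in the proofs of [1].

Theorem 3 of [1] asserts that, for $\alpha>2$ and $T>T_0$, with probability at least $1-\delta$,
$$R(T)\ge\Delta_{\min}\sum_{k\in\mathcal K_0}\Big(M_*(k)T-\frac{2\alpha\log T}{\Delta_0^2}\Big),\tag{3}$$
$$C(T)\le\sum_{k\in\mathcal K_0}\bigg(\frac{\alpha\log T}{2\Delta_0^2}\big(\Delta(k,K)+\Delta_0\big)+T_0+\frac{4\sigma}{\Delta_0}\sqrt{\alpha\log T\,\log\frac{K\pi^2\alpha^2(\log T)^2}{12\delta\Delta_0^4}}\bigg).\tag{4}$$
There, $T_0$ is a constant satisfying
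$$T_0/\log T_0\ge\max_{k\in\mathcal K_0}c_k.\tag{5}$$
The $c_k$ depend on $\alpha$, $\Delta_0$, the gaps and the arm sets, but not on how many agents hold each set. Every sufficiently large $T_0$ satisfies Eq. (5).

### 3.2 Limits of the Guarantee

First, an arbitrary solution of Eq. (5) does not suffice.

**Proposition 1.** *For every even $M$ there is a four-arm instance, with the $c_k$ independent of $M$, on which Eq. (3) fails for every attacker whenever $T<\exp(M\Delta_0^2/(4\alpha))$.*

Second, the proof in [1] compares $g(k)$ only with agents whose best arm is $k$. Other holders of $k$ can dilute it for much longer.

**Proposition 2.** *There is an instance with three agents and five arms on which, with the TAS targets and $\lambda=\Delta_0$, Eq. (4) fails for infinitely many $T$, whatever constant $T_0$ is chosen.*

### 3.3 Attack Analysis

The following condition excludes the second example.

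**Condition 1.** For each marked arm $k$, the target $g(k)$ minimizes $\phi$ among *all* agents holding $k$.

It can be enforced on every instance by taking the minimum in TAS over all holders of $k$. This change preserves (P2), uses at most $|\mathcal K_0|$ targets, and still needs only the ranking of the arms.

**Theorem 1.** *Let $\alpha>0$, and run OA in either of the following ways:*

- *(a) with the original TAS targets and $\lambda=\max\{b,9\Delta_0\}$;*
- *(b) with targets satisfying Condition 1 and $\lambda=\Delta_0$.*

*Then there is a constant $T_0$ satisfying Eq. (5) such that, with probability at least $1-\delta$, Eqs. (3) and (4) hold simultaneously for all $T>T_0$.*

Neither version needs to know $T$. Both come from a bound that holds for every margin. For marked $k$, define
$$\theta=\min_{j\notin\mathcal K_0}\mu(j)-\lambda,\qquad D_k=\mu(k)-\theta,\qquad d_k=\min_{m:\,k\in\mathcal K^{(m)}}\phi(m)-\theta.$$
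By (P1) and (P2), we have $\lambda\le d_k<D_k\le\Delta(k,K)+\lambda$.

**Theorem 2.** *Assume (P1) and (P2), and let $\alpha,\lambda>0$. On $E$, every marked arm $k$ satisfies*
$$n_T(k)\le(\kappa_k+o(1))L_T,\qquad \Gamma_T(k)\le(D_k\kappa_k+o(1))L_T,$$
*with $\kappa_k=D_k^2/d_k^4$. Under Condition 1, the same holds with $\kappa_k=1/d_k^2$.*

In particular, the original targets with $\lambda=\Delta_0$ still cause linear regret at logarithmic cost. The leading coefficient for arm $k$ exceeds the one in Eq. (4) by a factor of at most $(1+\Delta(k,K)/\Delta_0)^2$, which does not depend on $M$.

*Proof Challenge and Key Idea.* The means seen by a target drift as other agents dilute them. However, the mean of an arm that the target has just pulled is known: it is close to $\theta$ if the arm is marked, and close to the true mean otherwise. At least once every $K$ rounds, the target pulls such an arm again. At that moment, this arm's index bounds all of the target's other indices.

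We deduce that the index of $k$ is then below $\mu(k)$, so the corruption per sample outweighs the exploration bonus: $\Gamma/n\ge\sqrt{L/n}$. Hence $n\le\Gamma^2/L$, regardless of who collected the samples. The single-agent argument of [3] gives $\Gamma=O(L)$, and so $n=O(L)$.

## 4 Concluding Remarks

Looking only at the times when a target repeats an arm reduces the analysis of OA to one inequality, Eq. (7) below. Theorems 1(a) and 2 use no probabilistic fact beyond convergence of the sample means. One limitation is that we give no closed form for $T_0$. Proposition 1 shows that, in general, it must be at least exponential in $M$. We have not examined the approximation guarantee for AAS or the Learning-Then-Attack strategy of [1].

## Appendix A: Proofs

### A.1 Proof of Theorem 2

On $E$, the pre-attack sample means are bounded and $\theta_t$ is bounded below. So Eq. (2) gives $\Gamma_t(j)=O(n_t(j))$ and $\hat\mu_t(j)=O(1)$. In particular, the rounds $s\le\sqrt{L_t}$ contribute only $o(L_t)$ to any count or cost.

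Put $f(j)=\theta$ for marked arms and $f(j)=\mu(j)$ for clean arms.

**Lemma 1.** *Every arm $j$ satisfies $n_t(j)=\Omega(L_t)$. Moreover:*

- *(i) $\hat\mu_t(j)\ge f(j)-o(1)$. For marked $j$, equivalently, $\Gamma_t(j)\le(D_j+o(1))n_t(j)$.*
- *(ii) $\hat\mu_t(j)\le f(j)+o(1)$ if a target pulled $j$ in some round in $(t-K,t]$.*

*Proof.* Fix an agent holding $j$. In the rounds $s+1$ with $s\in[t/2,t]$, it pulls some arm $i$ at least $\Omega(t)$ times. At the last such $s$ we have $n_s(i)=\Omega(t)$, so $U_s(j)\le U_s(i)=O(1)$. Hence $r_s(j)=O(1)$, and $n_t(j)\ge n_s(j)=\Omega(L_t)$.

It follows that $\bar\mu_t(j)\to\mu(j)$ and $\theta_t\to\theta$. This proves (i) and (ii) for clean arms.

For a marked arm $j$, each term of Eq. (2) with $s>\sqrt{L_t}$ equals $(D_j+o(1))n_s(j)$, and the earlier terms are at most $o(L_t)$. This gives (i). In (ii), one of the terms has $n_s(j)\ge n_t(j)-MK$, so $\Gamma_t(j)\ge(D_j-o(1))n_t(j)$. ∎

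Call a time $t$ a *repeat* for an agent if the arm it pulls in round $t+1$ is one it also pulled in some round in $(t-K,t]$. By the pigeonhole principle, any $K$ consecutive positive times contain a repeat.

**Lemma 2.** *If $t$ is a repeat for a target $g$, then $U_t(j)\le\phi(g)+o(1)$ for all $j\in\mathcal K^{(g)}$.*

*Proof.* It suffices to treat the arm $j$ that $g$ pulls in round $t+1$, since this arm has the largest index.

The interval $[t/2,t]$ contains $\Omega(t)$ repeats, and $\Omega(t)$ of them use the same arm $i$. Let $s$ be the last of these, so that $r_s(i)=O(\sqrt{L_t/t})$. Since $L_t-L_s=O(1)$ and $n_t(j)\ge n_s(j)=\Omega(L_t)$, we also have $r_t(j)\le r_s(j)+O(L_t^{-1/2})$. Therefore
$$
\begin{aligned}
U_t(j)&\le f(j)+r_s(j)+o(1)&&\text{by Lemma 1(ii) at time }t,\\
&\le U_s(j)+o(1)&&\text{by Lemma 1(i) at time }s,\\
&\le U_s(i)+o(1)&&\text{since }g\text{ pulls }i\text{ in round }s+1,\\
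&\le f(i)+o(1)&&\text{by Lemma 1(ii) at time }s.
\end{aligned}
$$
Finally, $f(i)\le\phi(g)$ whether $i$ is clean or marked. ∎

Now fix a marked arm $k$, and write $D=D_k$ and $d=d_k$. Let $t+1\le T$ be the last round up to $T$ in which $k$ is pulled. We may assume $t>\sqrt{L_T}$, since otherwise both $n_T(k)$ and $\Gamma_T(k)$ are $o(L_T)$.

**Step 1: the corruption before the last pull.** We claim that
$$\Gamma_t(k)\le(D/d^2+o(1))L_t.\tag{6}$$
Let $s$ be the last attack round of $k$ up to $t$. The claim is immediate if there is no such round or if $s\le\sqrt{L_t}$.

Otherwise, let $v+1$ be the first round after $s$ in which some agent $m$ pulls $k$, so that $s\le v\le t$. The count and mean of $k$ are the same at times $s$ and $v$. Agent $m$ chooses $k$ over its best clean arm, so
$$\theta_s+\sqrt{L_v/n_s(k)}\ \ge\ U_v(k)\ \ge\ \phi(m)-o(1)\ \ge\ \theta+d-o(1).$$
Thus $n_s(k)\le(1/d^2+o(1))L_t$. Since $\Gamma_t(k)=\Gamma_s(k)$, Lemma 1(i) gives Eq. (6).

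**Step 2: the number of pulls.** Choose a repeat $u\in(t-K,t]$ for $g(k)$, and put $r=r_u(k)$. Then $0<r=O(1)$ and
$$n_T(k)\le n_u(k)+MK=L_u/r^2+MK.$$
Since $\Gamma_u(k)\le\Gamma_t(k)$ and $L_t/L_u\to1$, Eq. (6) gives $\Gamma_u(k)/n_u(k)\le Dr^2/d^2+o(1)$. Substituting this into the bound $U_u(k)\le\phi(g(k))+o(1)$ of Lemma 2 yields
$$r\Big(\frac{Dr}{d^2}-1\Big)\ \ge\ \mu(k)-\phi(g(k))-o(1).\tag{7}$$

By (P2), the right side is eventually positive, so $r>d^2/D$.

Under Condition 1, the right side is $D-d-o(1)$. If $r\le d$, the left side is at most $r(D-d)/d$. Hence $r\ge d-o(1)$.

In both cases $n_T(k)\le(\kappa_k+o(1))L_T$. The bound on $\Gamma_T(k)$ follows from Lemma 1(i). ∎

### A.2 Proof of Theorem 1

We show that Eqs. (3) and (4) hold on $E$ beyond a deterministic time, even without the summand $T_0$ in Eq. (4). It then suffices to take $T_0$ beyond that time and large enough for Eq. (5).

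In case (a), we have $D_k\le2\lambda$ and $d_k\ge\lambda\ge9\Delta_0$, so
$$\kappa_k\le\frac4{\lambda^2}<\frac1{\Delta_0^2},\qquad D_k\kappa_k\le\frac8\lambda<\frac1{\Delta_0}<\frac{\Delta(k,K)+\Delta_0}{\Delta_0^2}.$$
In case (b),
$$\kappa_k\le\frac1{\Delta_0^2},\qquad D_k\kappa_k=\frac{D_k}{d_k^2}\le\frac{\Delta(k,K)+\Delta_0}{\Delta_0^2},$$
and the last inequality is strict unless $\phi(g(k))=\mu(K)$.

**Regret.** By Theorem 2, eventually $n_T(k)\le4L_T/\Delta_0^2=2\alpha\log T/\Delta_0^2$. An agent whose best arm is $k$ loses at least $\Delta_{\min}$ whenever it pulls another arm. Summing over these agents gives Eq. (3).

**Cost.** When the bound on $D_k\kappa_k$ is strict, Theorem 2 shows that the first term in Eq. (4) eventually exceeds $\Gamma_T(k)$. This completes case (a).

For the remaining arms in case (b), we use the lemma below. Its error term is eventually smaller than the square-root term in Eq. (4), which has order $\sqrt{L_T\log L_T}$. ∎

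**Lemma 3.** *Under Condition 1, if $\phi(g(k))=\mu(K)$, then*
$$\Gamma_T(k)\le D_kL_T/d_k^2+O\big(\sqrt{L_T\log\log L_T}\big).$$

*Proof.* We bound the error terms of Appendix A.1 using $\varepsilon_t=\sqrt{(\log\log L_t)/L_t}$. Beyond a constant time, $\varepsilon_t$ decreases and $L_t\varepsilon_t$ increases. Earlier rounds contribute $O(1)$ to counts and costs.

On $E$, Lemma 1 gives $\bar\mu_t(j)=\mu(j)+O(\varepsilon_t)$ for all $j$. Arm $K$ is the only clean arm of $g(k)$, so Theorem 2 gives $n_t(K)\ge t-O(L_t)$. The minimum in Eq. (1) is eventually attained at arm $K$, and hence $\theta_t=\theta+O(\varepsilon_t)$.

By Lemma 1 and Theorem 2, marked arms have $n_s(j)=\Theta(L_s)$. So the term for round $s$ in Eq. (2) is $D_jn_s(j)+O(L_s\varepsilon_s)$, and both parts of Lemma 1 hold with error $O(\varepsilon_t)$. The same is true of Lemma 2, whose only other errors are $O(\sqrt{L_t/t})$ and $O(L_t^{-1/2})$.

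Step 1 now gives $\sqrt{L_t/n_s(k)}\ge d-O(\varepsilon_s)$, and therefore $d^2n_s(k)\le L_t+O(L_s\varepsilon_s)$. Thus Eqs. (6) and (7) hold with $O(\varepsilon_t)$ in place of $o(1)$. Step 2 gives $r\ge d-O(\varepsilon_t)$, so
$$n_T(k)\le L_t/d^2+O(L_t\varepsilon_t)\le L_T/d^2+O(L_T\varepsilon_T).$$
The sharpened Lemma 1(i) gives $\Gamma_T(k)\le Dn_T(k)+O(L_T\varepsilon_T)$, which proves the claim. ∎

### A.3 Proof of Proposition 1

Take means $(4,3,2,1)$. Give half of the agents the arms $\{1,2\}$ and the other half $\{3,4\}$, and break ties toward the smaller label. Then $\mathcal K_0=\{1,3\}$ and $\Delta_{\min}=1$.

Every agent pulls its best arm in round 1 and loses at most $1$ in each later round, so $R(T)\le MT-M$. Eq. (3) requires $R(T)\ge MT-4\alpha\log T/\Delta_0^2$. This forces $\log T\ge M\Delta_0^2/(4\alpha)$. ∎

### A.4 Proof of Proposition 2

Give arms $1,\dots,5$ the deterministic rewards $(25,24,23,2,1)$, which are $\sigma^2$-sub-Gaussian for every $\sigma$. Fix a deterministic tie-breaking rule and let $\lambda=\Delta_0=1$. The three agents hold
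$$\mathcal K^{(1)}=\{1,5\},\qquad\mathcal K^{(2)}=\{1,2,4\},\qquad\mathcal K^{(3)}=\{2,3\}.$$
AAS gives $\mathcal K_0=\{1,2\}$, and TAS targets agents 1 and 3. Here $\theta=0$, the run is deterministic, and the right side of Eq. (4) is $(49+o(1))L_T$.

By Theorem 2, agent 2 pulls arm 4 in all but $O(L_t)$ of the first $t$ rounds. So for large $t$ there is $s\in[t/2,t]$ with $U_s(2)\le U_s(4)=2+o(1)$. By Lemma 1(i), $r_s(2)\le2+o(1)$, and hence $n_s(2)\ge(1/4-o(1))L_t$. Expanding $U_s(2)$ now gives
$$\Gamma_t(2)\ge\Gamma_s(2)\ge(22-o(1))\,n_s(2)+\sqrt{n_s(2)L_s}\ge(6-o(1))L_t.$$

In particular, agent 3, the only target holding arm 2, pulls it infinitely often. If it does so in round $t+1$, then $U_t(2)\ge U_t(3)\ge23$. Therefore
$$n_t(2)+\sqrt{n_t(2)L_t}\ge\Gamma_t(2)\ge(6-o(1))L_t,$$
which forces $n_t(2)\ge(4-o(1))L_t$. For $T=t+1$, Eq. (2) gives
$$C(T)\ge\Gamma_T(2)\ge(24-o(1))\,n_t(2)\ge(96-o(1))L_T.$$
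So Eq. (4) fails at every sufficiently large such $T$. ∎
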